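# Efficient Estimation in Mixed Effects Envelope Models without Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** With normal errors and random effects, the mixed effects envelope estimator of Shi, Ma and Liu is asymptotically no more variable than the standard estimator. We show that without normality it can be more variable by an arbitrarily large factor. We then construct an estimator of the fixed effects that restores the guarantee for all distributions with $2+\delta$ moments. It allows unbalanced random designs and needs no densities, no symmetry and no knowledge of the envelope dimension. Under the envelope conditions, its asymptotic covariance is at most that of both earlier estimators, and under normality it matches envelope maximum likelihood. We prove that this covariance is the exact local asymptotic minimax bound when the characteristic functions have no zeros or, under a further rank condition, when exponential moments exist.

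**Keywords:** Envelope method, mixed effects model, characteristic function, local asymptotic minimaxity, efficiency gain.

## 1 Introduction

### 1.1 Literature review

Cook, Li and Chiaromonte (2010) introduced envelopes to remove response variation that is irrelevant to a multivariate regression. Shi, Ma and Liu (2021) extended the method to longitudinal data by imposing the envelope structure on the within-subject error. Their Proposition 3 shows that, under normality, the envelope estimator is at least as efficient as the standard mixed effects estimator. Their Proposition 4 gives a sandwich covariance for non-normal data with $4+\delta$ moments.

Several authors have relaxed normality in models without random effects. Forzani and Su (2021) treat elliptical errors, Zhang, Lee and Shao (2020) treat nonlinearity and heteroscedasticity, and Zhou, Cook and Zou (2020) use the Huber loss. The closest envelope result is that of Ma, Kang and Liu (2022), who estimate inner envelope subspaces efficiently from kernel density estimates, with the dimensions known.

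For mixed models without an envelope, Chae, Kim and Kleijn (2016) obtain an efficient Bayes estimator for a scalar response with a smooth symmetric error density. Botosaru and Powell (2026) study optimal weighting in random coefficient panels. Their efficiency is relative to a chosen set of conditional moments, rather than the full model.

This paper extends the efficiency theorem of Shi et al. (2021) for the fixed effects in three respects.

1. Dominance over the standard estimator holds for every distribution with $2+\delta$ moments, with the envelope dimension estimated.
2. The gain has an explicit lower bound, and the new estimator also dominates the normal likelihood envelope estimator.
3. For a large class of distributions, including discrete ones, no estimator has smaller local asymptotic minimax risk.

Several ingredients are known. Differentiating a joint characteristic function along a contrast is the device associated with Kotlarski's (1967) lemma; see Li and Vuong (1998). Hessians of log characteristic functions were used to separate independent components by Yeredor (2000) and Bonhomme and Robin (2010). Krylov representations of envelopes appear in Cook, Helland and Su (2013). Ridge weighting of infinitely many moment restrictions follows Carrasco and Florens (2000). Our contribution is a set of exact identities for the mixed effects envelope model, together with a proof that they exhaust its information.

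### 1.2 Notation

A subject has $J$ visits, responses $Y\in\mathbb R^{r\times J}$, and predictors $X\in\mathbb R^{p\times J}$ and $Z\in\mathbb R^{q\times J}$. Its design is $D=(J,X,Z)$, and its observation is $O=(D,Y)$. The matrix $\widetilde X$ is $X$ with a leading row of ones. For $Z$ of rank $q$, put $Z^+=(ZZ^T)^{-1}Z$.

We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $[A,B]=AB-BA$, and $\dagger$ denotes the Moore–Penrose inverse. Matrix inequalities are in the Loewner order. The columns of a frequency matrix $T$ are $t_j$, and $e_j$ is the $j$th coordinate vector.

### 1.3 Organization of the paper

Section 2 states the model and shows how the normal likelihood estimator can fail. Section 3 constructs the new estimator and gives the main results, Propositions 3 and 4. Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Preliminary

### 2.1 Mixed effects model

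We observe $n$ independent copies of $O$, where
$$
Y=\theta\widetilde X+R,\qquad \theta=(\alpha,\beta),\qquad R=bZ+(\varepsilon_1,\ldots,\varepsilon_J). \tag{1}
$$
The design, the random effect $b\in\mathbb R^{r\times q}$ and the errors are mutually independent. The errors are copies of a vector $\varepsilon$. Both $\operatorname{vec}b$ and $\varepsilon$ are centered, with positive definite covariances $\Sigma_b$ and $\Sigma_\varepsilon$. Let $g$ and $f$ be the characteristic functions of $b$ and $\varepsilon$. The characteristic function of $R$ given $D$ is
$$
\phi_D(T)=g(TZ^T)\prod_j f(t_j).
$$

Consider a subspace of $\mathbb R^r$ with orthogonal projection $P$, and put $Q=I-P$. We call the subspace *admissible* if $Q\beta=0$ and $P\varepsilon$ is independent of $Q\varepsilon$. In model (1), these are Conditions 1\* and 2\* of Shi et al. (2021).

Let $\mathcal E_\Sigma$ be the smallest reducing subspace of $\Sigma_\varepsilon$ that contains $\operatorname{span}(\beta)$. This is the envelope they estimate. It is automatically admissible when the errors are normal.

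### 2.2 The normal likelihood estimator with non-normal random effects

Let $\mathcal U$ be the normal likelihood score of one subject for $(\theta,\Sigma_\varepsilon,\Sigma_b)$, and let $\mathcal J$ be its covariance under normality. The standard estimator of $\operatorname{vec}\beta$ has asymptotic covariance $V_{em}$, the $\beta$ block of $\mathcal J^{-1}$. This is also the covariance of generalized least squares with known variance components.

Let $P$ project onto $\mathcal E_\Sigma$. The tangent space of the envelope parameterization consists of the triples $(\dot\theta,\dot\Sigma_\varepsilon,\dot\Sigma_b)$ for which
$$
Q(\dot\beta-K\beta)=0,\qquad Q(\dot\Sigma_\varepsilon-[K,\Sigma_\varepsilon])P=0 \tag{2}
$$
for some skew-symmetric $K$. Let the columns of $G$ span this space, and let $\psi_{env}$ be the $\beta$ block of $G(G^T\mathcal JG)^\dagger G^T\mathcal U$.

Put $\widetilde V_{env}=\operatorname{Var}(\psi_{env})$, and let $V_{env}$ be its value under normality. These are the $\beta$ blocks of the covariances in Propositions 4 and 3, respectively, of Shi et al. (2021), with the intercept included as a parameter. Those authors prove $V_{env}\le V_{em}$. The last line of their proof of Proposition 4 asserts the same ordering without normality. That further assertion fails.

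**Proposition 1.** *There are models (1) with normal errors and sub-Gaussian random effects, all having the same design law and the same $(\beta,\Sigma_\varepsilon,\Sigma_b)$, for which $(\widetilde V_{env})_{22}/(V_{em})_{22}$ is arbitrarily large.*

With unbalanced data, the normal likelihood uses between-subject variation to estimate $\Sigma_\varepsilon$. Fourth moments of the random effects then enter the variance of the estimated envelope.

## 3 The distribution-free envelope estimator

### 3.1 Conditions

Call $D$ a *reference design* if $\operatorname{rank}Z=q<J$.

**Condition 1.** The predictors are bounded, $1\le J\le\bar J$, and $E(\widetilde X\widetilde X^T)$ is nonsingular. Reference designs have positive probability.

**Condition 2.** For some $\delta>0$, $E\|b\|^{2+\delta}+E\|\varepsilon\|^{2+\delta}<\infty$.

For optimality we add a third condition.

**Condition 3.** At least one of the following holds.

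(a) The functions $f$ and $g$ have no zeros.

(b) $Ee^{c_0\|b\|}+Ee^{c_0\|\varepsilon\|}<\infty$ for some $c_0>0$. In addition, with positive probability $Z$ has rank $q$ after the deletion of any one column.

Part (a) covers infinitely divisible laws and normal scale mixtures. Part (b) covers bounded laws and finite normal mixtures. For a random intercept, the rank requirements say only that $\Pr(J\ge2)>0$.

### 3.2 Moment identities

For a reference design, let $N$ be the orthogonal projection onto $\ker Z$. Call the first index $j$ maximizing $N_{jj}$ the *pivot*, and put $h=Ne_j/N_{jj}$. Then $Zh=0$, $h_j=1$ and $\|h\|^2\le\bar J$. Define
$$
x=Rh,\qquad y=Re_j .
$$
The contrast $x$ is free of the random effect and shares exactly one error with $y$.

Take $m=2\bar J+2$ subjects, indexed by subscripts. Suppose that subjects $2,\ldots,m$ have reference designs. For $T\in\mathbb R^{r\times J_1}$, put $T'=TZ_1^TZ_2^+$, so that $T'Z_2^T=TZ_1^T$. Define
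$$
\begin{aligned}
y_*&=\langle T,R_1\rangle+\langle T',R_2\rangle+\sum_{j\le J_1}t_j^Ty_{2j+1}+\sum_{j\le J_2}t_j'^{\,T}y_{2j+2},\\
x_*&=\langle T,R_1\rangle-\langle T',R_2\rangle-\sum_{j\le J_1}t_j^Tx_{2j+1}+\sum_{j\le J_2}t_j'^{\,T}x_{2j+2}.
\end{aligned}
$$

Let $w$ range over the products $\prod_{l\le m}1(D_l\in\mathcal D_l)$. Here each $\mathcal D_l$ is either the whole design space or a rational box among the designs with a given $J$. We use three countable families of kernels:
$$
wR_1, \tag{3}
$$
$$
\frac{w\,x_*e^{\mathrm iy_*}}{(1+\|T\|)^3(1+\|Z_2^+\|)^3}, \tag{4}
$$
$$
\frac{w\,(x_1-x_2)y_1^T}{1+\|z\|}\exp\{-\|y_1+y_2-z\|^2/2\}. \tag{5}
$$
In (3), $R_1$ is padded with zeros to $\bar J$ columns. In (4), $T$ consists of the first $J_1$ columns of a rational $r\times\bar J$ matrix. In (5), $z\in\mathbb Q^r$. Kernel (4) is set to zero unless subjects $2,\ldots,m$ have reference designs, and (5) is set to zero unless subjects 1 and 2 do. Complex values are treated as pairs of real values.

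Enumerate each family, multiply its $k$th member by $2^{-k}$, and symmetrize over the $m$ subjects. Stacking the results gives a kernel $\Psi(O_1,\ldots,O_m;\theta)$ with values in the Hilbert space of square-summable sequences. It depends on $\theta$ through the residuals. Write its mean at the true $\theta$ as
$$
\mu=(\mu_1,\mu_2,(H_k)_{k\ge1}),
$$
with one block for each family. Finally, define
$$
M_0=\beta\beta^T,\qquad M_{l+1}=M_0+\sum_kH_kM_lH_k^T,\qquad M=M_r,
$$
and put $\mathcal E=\operatorname{span}(M)$ and $u=\dim\mathcal E$.

**Proposition 2.** *Under Conditions 1 and 2, $\mu_1=\mu_2=0$. The space $\mathcal E$ contains $\mathcal E_\Sigma$, reduces every $H_k$, and is contained in every admissible subspace. In particular, $\mathcal E=\mathcal E_\Sigma$ whenever $\mathcal E_\Sigma$ is admissible. If Condition 3 also holds, $\mathcal E$ is the smallest admissible subspace.*

From now on, $P$ projects onto $\mathcal E$ unless stated otherwise.

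### 3.3 Estimation

We correct least squares by regressing its error on the sample versions of the identities.

**Step 1.** Compute the pooled least squares estimator $\tilde\theta=(\tilde\alpha,\tilde\beta)$. Let $\hat\mu$ be the average of $\Psi(\cdot\,;\tilde\theta)$ over all sets of $m$ subjects.

**Step 2.** Let $\hat u$ be the number of eigenvalues of $M(\tilde\theta,\hat\mu)$ that exceed $n^{-1/4}$. Let $P(\theta,\mu)$ project onto the leading $\hat u$ eigenvectors of $M(\theta,\mu)$. With this projection, define
$$
\mathcal C(\theta,\mu)=\big(\mu_1,\ \mu_2,\ Q\beta,\ (QH_kP)_k\big),\qquad \hat C=\mathcal C(\tilde\theta,\hat\mu).
$$

When $\hat u=u$, the map $\mathcal C$ vanishes at the truth. The influence functions of $\tilde\theta$, $\hat\mu$ and $\hat C$ are
$$
\begin{aligned}
\psi_\theta&=\operatorname{vec}\{R\widetilde X^T(E\widetilde X\widetilde X^T)^{-1}\},\\
\psi_\mu&=m\{E(\Psi\mid O_1=O)-\mu\}+E(\partial_\theta\Psi)\psi_\theta,\\
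\psi_C&=\mathcal C'(\theta,\mu)(\psi_\theta,\psi_\mu).
\end{aligned}
$$
Let $\psi_\beta$ be the $\beta$ block of $\psi_\theta$.

**Step 3.** Estimate these functions for each subject $i$ by substituting $\tilde\theta$, $\hat\mu$ and sample averages. Replace the conditional mean by the average over the sets that contain $i$. Put
$$
\hat S_{\beta C}=n^{-1}\sum_i\hat\psi_{\beta i}\hat\psi_{Ci}^T,\qquad 
\hat S_{CC}=n^{-1}\sum_i\hat\psi_{Ci}\hat\psi_{Ci}^T .
$$
With $\lambda_n=1/\log n$, the estimator is
$$
\operatorname{vec}\hat\beta=\operatorname{vec}\tilde\beta-\hat\Lambda\hat C,\qquad 
\hat\Lambda=\hat S_{\beta C}(\hat S_{CC}+\lambda_nI)^{-1}. \tag{6}
$$
Let $\hat V$ be the sample second moment matrix of $\hat\psi_{\beta i}-\hat\Lambda\hat\psi_{Ci}$.

Keeping only the kernels with $k\le n$ changes the kernel averages by $O_p(2^{-n})$. This gives a finite procedure with the same asymptotics.

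### 3.4 Efficiency gain

Let $\psi_*$ be the residual of $\psi_\beta$ after $L^2$ projection onto the closed span of the coordinates of $\psi_C$. Put
$$
V_*=E(\psi_*\psi_*^T).
$$
This matrix may be singular.

To state an explicit bound, let $\Gamma$ and $\Gamma_0$ be orthonormal bases of $\mathcal E$ and $\mathcal E^\perp$. Put $\eta=\Gamma^T\beta$, $\Omega=\Gamma^T\Sigma_\varepsilon\Gamma$, $\Omega_0=\Gamma_0^T\Sigma_\varepsilon\Gamma_0$ and $d=E(J-\operatorname{rank}Z)$. Define
$$
G_\beta=(I_p\otimes\Gamma,\ \eta^T\otimes\Gamma_0),\qquad 
\Delta=\Omega\otimes\Omega_0^{-1}+\Omega^{-1}\otimes\Omega_0-2I,
$$
$$
V_w=G_\beta\{G_\beta^TV_{em}^{-1}G_\beta+\operatorname{diag}(0,d\Delta)\}^\dagger G_\beta^T .
$$

**Proposition 3.** *Assume Conditions 1 and 2.*

*(a) We have $\Pr(\hat u=u)\to1$, $\hat V\to V_*$ in probability, and*
$$
\sqrt n\operatorname{vec}(\hat\beta-\beta)\xrightarrow{d}N(0,V_*),\qquad V_*\le V_{em}.
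$$

*(b) If $\mathcal E$ is admissible, then $V_*\le V_w\le V_{em}$ and*
$$
\operatorname{rank}(V_{em}-V_w)=p(r-u)-\dim\{K_0\eta:K_0\Omega=\Omega_0K_0\},
$$
*where $K_0$ ranges over $(r-u)\times u$ matrices. The rank is $p(r-u)$ if $\Omega$ and $\Omega_0$ have no common eigenvalue.*

*(c) Suppose that $\mathcal E_\Sigma$ is admissible. If fourth moments are finite, then $V_*\le\widetilde V_{env}$. Under normality, $V_*=V_{env}$. If $(J,Z)$ is nonrandom, then $V_w=V_{env}$.*

Thus, when all subjects share $(J,Z)$ and the envelope conditions hold, the normal theory covariance of Shi et al. (2021) is an upper bound for every distribution with $2+\delta$ moments. In the examples of Proposition 1, the improvement over their estimator is unbounded.

We now compare (6) with all estimators. Let $F$ denote the true model, and let $\mathcal W_{2+\delta}$ be the Wasserstein distance of order $2+\delta$. Let $\mathcal N_\epsilon$ consist of the models $F'$ of form (1) that have the same design law, have an admissible subspace of dimension $u$, and satisfy
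$$
\|\theta'-\theta\|+\mathcal W_{2+\delta}(b',b)+\mathcal W_{2+\delta}(\varepsilon',\varepsilon)<\epsilon. \tag{7}
$$
For $v\in\mathbb R^{rp}$ and an estimator $\check\beta$, define
$$
\mathcal R_n(\check\beta;\epsilon,L)=\sup_{F'\in\mathcal N_\epsilon}E_{F'}\min\big[L,\ n\{v^T\operatorname{vec}(\check\beta-\beta')\}^2\big].
$$

**Proposition 4.** *Under Conditions 1–3, for every $v$ and every estimator sequence $\check\beta$,*
$$
\lim_{L\to\infty}\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\mathcal R_n(\check\beta;\epsilon,L)
\ \ge\ v^TV_*v\ =\ 
\lim_{L\to\infty}\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\mathcal R_n(\hat\beta;\epsilon,L).
$$

The competing estimator may use $u$ and the design law, whereas (6) uses neither. The case $u=r$ gives the exact bound for the linear mixed model with no envelope reduction.

## 4 Discussion

The efficiency guarantee of the mixed effects envelope model survives the loss of normality, provided that the restrictions are weighted by their actual covariance. Under Condition 3, no further restriction can reduce the local minimax risk.

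The results concern $\beta$ and fixed dimensions. They assume independently sampled subjects, some with more visits than random effects, while Shi et al. (2021) also allow deterministic predictors. The comparison with their estimator uses the independence in their Condition 2\*. If the two parts of the error are only uncorrelated, Proposition 3(a) still holds, but we do not claim part (c).

The neighborhoods in Proposition 4 keep $u$ fixed and shrink after $n\to\infty$. No uniformity across envelope dimensions is claimed. Estimator (6) uses U-statistics of high order, and we have not studied its computation or finite sample performance.

# Supplementary Material

## Proof of Proposition 1

Take $r=2$, $p=q=1$ and a random intercept. Let $J$ be uniform on $\{2,3\}$. Let the predictor be a time-invariant symmetric random sign $X$, independent of $J$. Put $\beta=(1,0)^T$ and $\varepsilon\sim N\{0,\operatorname{diag}(2,1)\}$.

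Let $b=\zeta^{1/2}\nu$, where $\nu\sim N(0,I_2)$ and $\zeta>0$ is bounded, independent of $\nu$, and has mean one. Then $\Sigma_b=I_2$, so $V_{em}$ does not depend on the law of $\zeta$.

Let $\bar R_1,\bar R_2$ be a subject's two mean residuals. Let $W$ be the within-subject sum of cross products, and put $\pi_J=\{(1+2/J)(1+1/J)\}^{-1}$. The normal scores for $\beta_2$, $\Sigma_{b,12}$ and $\Sigma_{\varepsilon,12}$ are
$$
\mathcal U_1=\frac{X\bar R_2}{1+1/J},\qquad \mathcal U_2=\pi_J\bar R_1\bar R_2,\qquad \mathcal U_3=\frac{\mathcal U_2}{J}+\frac W2 .
$$
Under normality they are orthogonal to the remaining scores. This follows by changing the sign of the second response and using $EX=0$.

Restriction (2) reads $\dot\Sigma_{\varepsilon,12}=\dot\beta_2$. Eliminating $\Sigma_{b,12}$ shows that the second coordinate of $\psi_{env}$ is
$$
I_0^{-1}\{\mathcal U_1+W/2+(J^{-1}-m_0)\mathcal U_2\},\qquad m_0=\frac{E(\pi_J/J)}{E\pi_J},
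$$
where $I_0$ is the variance of the expression in braces under normality. Its three terms are uncorrelated for every $\zeta$. Moreover, $E(\bar R_1^2\bar R_2^2\mid J)=\pi_J^{-1}+\operatorname{Var}\zeta$. Hence
$$
(\widetilde V_{env})_{22}=I_0^{-1}+I_0^{-2}E\{(J^{-1}-m_0)^2\pi_J^2\}\operatorname{Var}\zeta .
$$
The coefficient of $\operatorname{Var}\zeta$ is positive, and $\operatorname{Var}\zeta$ can be arbitrarily large. ∎

## Proof of Proposition 2

Clearly $\mu_1=0$. For $\mu_2$, condition on the designs and make the following exchanges:

- exchange $b_1$ with $b_2$;
- exchange the $j$th error of subject 1 with the pivot error of subject $2j+1$, for each $j$;
- exchange the $j$th error of subject 2 with the pivot error of subject $2j+2$, for each $j$.

This preserves the joint law and leaves $y_*$ unchanged. The variable $x_*$ is the sum of a term that changes sign and a centered combination of errors that do not occur in $y_*$. Thus $E(x_*e^{\mathrm iy_*}\mid D_1,\ldots,D_m)=0$, and $\mu_2=0$.

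For a reference subject $l$ with pivot $j$, define
$$
B_l(t)=\phi_{D_l}(te_j^T)=g_l(t)f(t),\qquad 
A_l(t)=\nabla\phi_{D_l}(te_j^T)h=g_l(t)\nabla f(t),
$$
where $g_l(t)=g(te_j^TZ_l^T)$. The last equality uses $Zh=0$ and $\nabla f(0)=0$.

Let $\omega_z(t)=(2\pi)^{-r/2}e^{-\mathrm it^Tz-\|t\|^2/2}$. By Fourier inversion, the conditional mean of (5) is
$$
-\frac{w}{1+\|z\|}\int\omega_z(t)\,\mathsf H(t)\,dt,\qquad 
\mathsf H=B_2\nabla A_1-A_2(\nabla B_1)^T, \tag{8}
$$
where $\nabla A_1$ is the Jacobian. Substitution gives
$$
\mathsf H=g_1g_2\mathcal H,\qquad \mathcal H=f\nabla^2f-\nabla f(\nabla f)^T .
$$
In particular, every $H_k$ is symmetric.

Let $P$ be any orthogonal projection. The sets defining $w$ generate the Borel sets and form a $\pi$-system. By this fact and Fourier uniqueness, $QH_kP=0$ for all $k$ if and only if
$$
g_1g_2\,Q\mathcal HP\equiv0\quad\text{for almost every pair of reference designs.} \tag{9}
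$$

The ranges of the $M_l$ increase and stabilize within $r$ steps. Therefore $\mathcal E$ is the smallest subspace that contains $\operatorname{span}(\beta)$ and reduces all $H_k$. For an admissible subspace, $f(t)=f(Pt)f(Qt)$, which implies (9). So every admissible subspace contains $\mathcal E$.

Now apply (9) to $\mathcal E$. At $t=0$ it shows that $\mathcal E$ reduces $\Sigma_\varepsilon$, whence $\mathcal E_\Sigma\subseteq\mathcal E$. With $\ell=\log f$, it also gives
$$
Q\nabla^2\ell\,P=0,\qquad f(t)=f(Pt)f(Qt) \tag{10}
$$
on a ball about zero. Under Condition 3(a), the ball is the whole space. Under Condition 3(b), the factorization extends by analyticity. In both cases $\mathcal E$ is admissible. ∎

## Proof of Proposition 3

We first expand the estimator. The expansion allows a moving distribution, as Proposition 4 requires.

**Lemma 1.** *Let $F_n$ be models (1) with the design law of $F$. Suppose that $F_n\to F$ in the distance of (7) and $\operatorname{rank}M(F_n)=u$. Under $F_n$, $\Pr(\hat u=u)\to1$ and*
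$$
\sqrt n\operatorname{vec}(\hat\beta-\beta_n)=n^{-1/2}\sum_i\psi_n(O_i)+o_p(1).
$$
*Here $\psi_n$ is centered and $\limsup_nE_{F_n}(v^T\psi_n)^2\le v^TV_*v$ for every $v$. If $F_n=F$, then $\psi_n\to\psi_*$ in $L^2$ and $\hat V\to V_*$ in probability.*

*Proof.* Locally uniformly in $\theta$, the kernel $\Psi$ and its first two $\theta$ derivatives have norm at most
$$
\text{const}\cdot\prod_{l\le m}(1+\|Y_l\|). \tag{11}
$$
For (4), the coefficients of $x_*$ and each differentiation contribute at most a constant times $(1+\|T\|)(1+\|Z_2^+\|)$. For (5), substitute $y_1=(y_1+y_2-z)+z-y_2$ in $x_1y_1^T$. The Gaussian factor absorbs all powers of $y_1+y_2-z$. By independence, (11) has a bounded moment of order $2+\delta$.

Until the last paragraph, population quantities refer to $F_n$. Taylor's formula and the Hoeffding decomposition in Hilbert space give
$$
\big(\operatorname{vec}(\tilde\theta-\theta),\ \hat\mu-\mu\big)=n^{-1}\sum_i(\psi_\theta,\psi_\mu)(O_i)+O_p(n^{-1}).
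$$
The map $M$ is a continuous polynomial in $(\theta,\mu)$, and $M(F_n)\to M(F)$ by (11). Hence the $u$ positive eigenvalues stay away from zero, and $\Pr(\hat u=u)\to1$. The map $\mathcal C$ is smooth near the truth, so
$$
\hat C=n^{-1}\sum_i\psi_C(O_i)+O_p(n^{-1}).
$$

Given $O_i$, the average of $\Psi(\cdot\,;\theta)$ over the sets containing $i$ is a U-statistic. Its overall mean squared distance from $E(\Psi\mid O_i)$ is $O(n^{-1})$. Together with (11), this gives
$$
n^{-1}\sum_i\big\{\|\hat\psi_{\beta i}-\psi_\beta(O_i)\|^2+\|\hat\psi_{Ci}-\psi_C(O_i)\|^2\big\}=O_p(n^{-1}).
$$
The outer products of the influence functions have bounded moments of order $1+\delta/2$ in Hilbert–Schmidt norm. Truncate them at norm $n^{1/4}$. It follows that $\hat S_{\beta C}$ and $\hat S_{CC}$ differ from their population versions by $O_p(n^{-\delta_0})$, where $\delta_0=\min(1/4,\delta/8)$.

Put $\Lambda_n=S_{\beta C}(S_{CC}+\lambda_nI)^{-1}$. Then $\|\Lambda_n\|=O(\log n)$, and the resolvent identity gives $\|\hat\Lambda-\Lambda_n\|=O_p(n^{-\delta_0}\log^2n)$. The expansion follows with $\psi_n=\psi_\beta-\Lambda_n\psi_C$. The same bounds give $\hat V-E\psi_n\psi_n^T=o_p(1)$.

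The vector $\Lambda_n^Tv$ solves a ridge regression problem. For every fixed square-summable $x$,
$$
E_{F_n}(v^T\psi_n)^2\le E_{F_n}(v^T\psi_\beta-x^T\psi_C)^2+\lambda_n\|x\|^2 .
$$
Couple the models so that the designs agree and the errors and random effects converge in $L^{2+\delta}$. By (11) and continuity of the kernels in $(Y,\theta)$, the functions $\psi_\beta$ and $\psi_C$ converge in $L^2$. Taking limits and then the infimum over $x$ proves the variance bound. For $F_n=F$, Pythagoras' theorem gives $\psi_n\to\psi_*$. ∎

Lemma 1 proves the convergence statements in (a). To compare covariances, define
$$
\mathcal S=\{s\in L^2:\ E(s\mid D)=0,\ E(s\psi_C)=0\}.
$$
For centered $s\in L^2$, define $\dot\theta=(\dot\alpha,\dot\beta)$ by $\operatorname{vec}\dot\theta=E(s\psi_\theta)$. A dot denotes differentiation at $\tau=0$ when the law of each subject is multiplied by $1+\tau s$ and $\theta$ is replaced by $\theta+\tau\dot\theta$. Kernel means are multilinear in the law, so it does not matter that this measure may be signed. By construction,
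$$
\dot\mu=E(s\psi_\mu),\qquad \dot{\mathcal C}=E(s\psi_C).
$$

If $s$ is a bounded function of $D$, only the design law changes. By (9), $\mathcal E$ is unchanged, and $\mathcal C$ remains zero. Thus $E(\psi_C\mid D)=0$. Also $E(\psi_\beta\mid D)=0$, so the coordinates of $\psi_*$ belong to $\mathcal S$. Furthermore,
$$
E(s\psi_*)=\operatorname{vec}\dot\beta\qquad(s\in\mathcal S). \tag{12}
$$

The next lemma shows that each $s\in\mathcal S$ perturbs the characteristic function as a score of the model would. Put
$$
\dot\phi_D(T)=E(se^{\mathrm i\langle T,R\rangle}\mid D)-\mathrm i\langle T,\dot\theta\widetilde X\rangle\phi_D(T),\qquad \rho_D=\dot\phi_D/\phi_D .
$$
Let $\varpi(x)=(1+\|x\|)^{1+\delta/2}$. Let $\mathcal A$ be the class of functions that agree, on each ball, with the Fourier transform of some complex measure whose total variation integrates $\varpi$. Call a function $a$ *Hermitian* if $a(-t)=\overline{a(t)}$.

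**Lemma 2.** *Let $s\in\mathcal S$. Then $E(sR\mid D)=\dot\theta\widetilde X$. There is a skew-symmetric $K$ with $PKP=QKQ=0$ and $Q(\dot\beta-K\beta)=0$. There are also Hermitian $C^1$ functions $a,c$, vanishing at zero together with their gradients, such that near zero and for almost every $D$,*
$$
\rho_D(T)=a(TZ^T)+\sum_jc(t_j), \tag{13}
$$
$$
c(t)=c(Pt)+c(Qt)+c_K(t),\qquad c_K(t)=-(Kt)^T\nabla\ell(t). \tag{14}
$$
*With finite fourth moments, $a$ and $c$ are $C^2$. Under Condition 3(a), the identities hold globally and $a,c\in\mathcal A$. Under Condition 3(b), the products $ga$ and $fc$ extend to real analytic functions on their whole spaces.*

*Proof.* We work on sufficiently small balls about zero. Under Condition 3(a), no restriction is needed.

*Step 1: additivity.* The derivatives of the means of (3) vanish, so $E(sR\mid D)=\dot\theta\widetilde X$. Thus $\rho_D$ is $C^1$, with value and gradient zero at the origin. For a reference design with pivot $j$, put $\gamma_D(t)=\nabla\rho_D(te_j^T)h$.

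For arbitrary conditional residual laws, the conditional mean of $\mathrm ix_*e^{\mathrm iy_*}$ is a product of characteristic functions times a signed sum of their logarithmic derivatives. By Proposition 2, that sum is zero at the model. The derivative of the mean vanishes for every $w$ and every rational $T$. By continuity, for almost every tuple of designs,
$$
\langle T,\nabla\rho_{D_1}(T)\rangle-\sum_jt_j^T\gamma_{D_{2j+1}}(t_j)
=\langle T',\nabla\rho_{D_2}(T')\rangle-\sum_jt_j'^{\,T}\gamma_{D_{2j+2}}(t_j').
$$
Use Fubini's theorem to fix a $D_2$ for which this holds for almost all the other designs. The design $D_3$ occurs in only one term. Hence $t^T\gamma_D(t)$ is the same function for almost all reference designs. Define
$$
c(t)=\int_0^1t^T\gamma_D(\tau t)\,d\tau,\qquad 
a(U)=\rho_{D_2}(UZ_2^+)-\sum_jc(UZ_2^+e_j).
$$
Integrating the preceding identity along rays gives (13). Both functions are continuous and Hermitian, and both have value and derivative zero at the origin.

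*Step 2: regularity.* Fix a reference design satisfying (13), with pivot $j$. Since $Zh=0$ and $h_j=1$,
$$
c(t+t')-c(t)-c(t')=\rho_D(te_j^T+t'h^T)-\rho_D(te_j^T)-\rho_D(t'h^T). \tag{15}
$$
Average over $t'$ against a smooth density $\chi$ with small compact support. The average of $c(t+t')$ is smooth in $t$. Thus
$$
c(t)=\text{a smooth function}+\rho_D(te_j^T)-\int\rho_D(te_j^T+t'h^T)\chi(t')\,dt' .
$$
So $c$, and then $a$, is $C^1$. With fourth moments, $\rho_D$ is $C^2$, and so are $c$ and $a$. Differentiating (13) now gives $\gamma_D=\nabla c$.

The class $\mathcal A$ is an algebra containing the smooth functions. It is stable under linear substitutions and under the averaging just used. It contains $\phi_D$ and, by Cauchy–Schwarz and Condition 2, $\dot\phi_D$.

We use Wiener's lemma for polynomial weights (Reiter and Stegeman, 2000). If a constant plus the Fourier transform of a function in $L^1(\varpi\,dx)$ is bounded away from zero, then its reciprocal has the same form. Under Condition 3(a), apply this to $\chi_0|\phi_D|^2+1-\chi_0$, for smooth compactly supported cutoffs $0\le\chi_0\le1$. It gives $1/\phi_D\in\mathcal A$. Hence $\rho_D$, $c$ and $a$ belong to $\mathcal A$.

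*Step 3: the envelope.* Put $K=\dot PP-P\dot P$. Differentiating $P^2=P$ shows that $K$ has zero diagonal blocks and that $\dot P=[K,P]$. The last two blocks of $\dot{\mathcal C}=0$ give
$$
Q(\dot\beta-K\beta)=0,\qquad Q(\dot H_k-[K,H_k])P=0 .
$$

Differentiate (8), interpreting $\nabla\dot A_1$ as a tempered distribution. This is direct for bounded $s$. It extends to $s\in L^2$ by (11) and one integration by parts. Varying $w$ and $z$ gives $Q(\dot{\mathsf H}-[K,\mathsf H])P=0$ as a distribution, for almost every reference pair.

On our ball, $A_l=B_l\nabla\ell$ and $\dot A_l=\dot B_l\nabla\ell+B_l\nabla c$. Substitution yields
$$
\mathsf H=B_1B_2\nabla^2\ell,\qquad 
\dot{\mathsf H}=(\dot B_1B_2+B_1\dot B_2)\nabla^2\ell+B_1B_2\nabla^2c .
$$
The last product is defined because $\nabla^2c$ has order at most one and $B_1B_2$ is $C^2$. By (10),
$$
Q(\nabla^2c-[K,\nabla^2\ell])P=0 .
$$

Also $\nabla^2c_K=[K,\nabla^2\ell]-\{(Kt)^T\nabla\}\nabla^2\ell$ as a distribution. Therefore $Q\nabla^2(c-c_K)P=0$, and $c-c_K$ is the sum of its restrictions to $\mathcal E$ and $\mathcal E^\perp$. Finally, (10) and $\nabla\ell(0)=0$ give $c_K(Pt)=c_K(Qt)=0$. This proves (14).

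*Step 4: continuation under Condition 3(b).* Now $f$, $g$ and $\dot\phi_D$ are real analytic everywhere, and $a,c$ are analytic near zero. Fix a design that satisfies (13) and the rank requirement of Condition 3(b).

Take $t'=t$ in (15). Then $c(2t)-2c(t)$ is a quotient of globally real analytic functions, with denominator nonzero at the origin. By iteration, $c$ continues to any given ball as a quotient of real analytic functions with such a denominator. By (13), so does $a$. Clearing denominators shows that (13) persists wherever they are nonzero. All the zero sets involved are closed and nowhere dense.

Fix $t_1$. The map $(t_2,\ldots,t_J)\mapsto TZ^T$ is onto. We can therefore choose these columns so that $g(TZ^T)$, the $f(t_j)$, and the denominators of $a(TZ^T)$ and $c(t_j)$ are nonzero for $j\ge2$. Solving (13) gives
$$
f(t_1)c(t_1)=\frac{\dot\phi_D(T)}{g(TZ^T)\prod_{j\ge2}f(t_j)}-f(t_1)\Big\{a(TZ^T)+\sum_{j\ge2}c(t_j)\Big\}.
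$$
The right side is analytic near $t_1$, so $fc$ extends across that point.

Next fix $U$. On the affine set $\{T:TZ^T=U\}$, each column ranges over all of $\mathbb R^r$. Choose $T$ in this set so that every $f(t_j)$ and every denominator of $c(t_j)$ is nonzero. Solving (13) for $g(U')a(U')$ along $T+(U'-U)Z^+$ extends $ga$ across $U$. The local extensions agree by density and uniqueness of analytic continuation. ∎

*Completion of (a).* Let $\mathcal U_\theta$ be the mean block of $\mathcal U$. It is linear in $R$ and has covariance $\mathcal J_{\theta\theta}$ for every distribution. Lemma 2 gives $E(s\mathcal U_\theta)=\mathcal J_{\theta\theta}\operatorname{vec}\dot\theta$ for $s\in\mathcal S$. By (12), the $\beta$ block of $\mathcal J_{\theta\theta}^{-1}\mathcal U_\theta$ differs from $\psi_*$ by a vector orthogonal to $\mathcal S$. Its covariance $V_{em}$ is therefore at least $V_*$.

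*Proof of (b).* For every design, let $N$ project onto $\ker Z$, and put
$$
W=\Gamma_0^TRNR^T\Gamma=\sum_{j,l}N_{jl}\,\Gamma_0^T\varepsilon_j\varepsilon_l^T\Gamma .
$$
By admissibility, $W$ is centered and uncorrelated with $\mathcal U_\theta$, and $\operatorname{Var}(\operatorname{vec}W)=d\,\Omega\otimes\Omega_0$. These facts require only second moments.

Let $s\in\mathcal S$, and let $h$ be a unit vector in $\ker Z$. By (10), (13) and (14),
$$
E\big[s(e^{\mathrm i\tau t^TPRh}-1)(e^{\mathrm i\tau t^TQRh}-1)\mid D\big]=\sum_jc_K(\tau h_jt)+O(\tau^3).
$$
Moreover,
$$
c_K(t)=-t^TQ[K,\Sigma_\varepsilon]Pt+o(\|t\|^2). \tag{16}
$$
Divide by $\tau^2$ and let $\tau\to0$. Dominated convergence applies because $\|PRh\|\,\|QRh\|$ is square integrable. We obtain
$$
E(s\,QRhh^TR^TP\mid D)=Q[K,\Sigma_\varepsilon]P .
$$
Summing over an orthonormal basis of $\ker Z$ gives $E(sW)=d(K_0\Omega-\Omega_0K_0)$, where $K_0=\Gamma_0^TK\Gamma$.

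Project $s$ onto $\mathcal U_\theta$ and $W$, and minimize over $\dot\alpha$. This gives
$$
Es^2\ge(\operatorname{vec}\dot\beta)^TV_{em}^{-1}\operatorname{vec}\dot\beta+d(\operatorname{vec}K_0)^T\Delta\operatorname{vec}K_0 . \tag{17}
$$
By Lemma 2, $\operatorname{vec}\dot\beta=G_\beta x$, where $x$ stacks $\operatorname{vec}(\Gamma^T\dot\beta)$ and $\operatorname{vec}K_0$. Take $s=v^T\psi_*$. Then (12), (17) and Cauchy–Schwarz give
$$
v^TV_*v=v^TG_\beta x\le(v^TV_wv)^{1/2}(v^TV_*v)^{1/2}.
$$
Thus $V_*\le V_w$.

Completing the square shows that
$$
v^T(V_{em}-V_w)v=\min_{x=(x_1,x_2)}\big\{\|V_{em}^{-1/2}(G_\beta x-V_{em}v)\|^2+d\,x_2^T\Delta x_2\big\}.
$$
This is nonnegative. It vanishes exactly when $V_{em}v$ lies in $\{G_\beta x:\Delta x_2=0\}$. That space has dimension $pu+\dim\{K_0\eta:K_0\Omega=\Omega_0K_0\}$, which proves the rank formula.

*Proof of (c).* Here $\mathcal E=\mathcal E_\Sigma$. The matrix $\mathcal J$ is nonsingular, because a reference design determines $\Sigma_\varepsilon$ from its contrasts and then determines $\Sigma_b$.

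Suppose that fourth moments are finite. For $s\in\mathcal S$, put $\dot\Sigma_b=-\nabla^2a(0)$ and $\dot\Sigma_\varepsilon=-\nabla^2c(0)$. Differentiating (13) twice gives
$$
E\{s\operatorname{vec}R\,(\operatorname{vec}R)^T\mid D\}=(Z^T\otimes I)\dot\Sigma_b(Z\otimes I)+I_J\otimes\dot\Sigma_\varepsilon .
$$
Consequently $E(s\mathcal U)=\mathcal J\dot\vartheta$, where $\dot\vartheta$ stacks $(\dot\theta,\dot\Sigma_\varepsilon,\dot\Sigma_b)$. By Lemma 2 and (16), this triple satisfies (2), so $\dot\vartheta\in\operatorname{span}(G)$. Hence $E(s\psi_{env})=\operatorname{vec}\dot\beta$. By (12), $\psi_{env}-\psi_*$ is orthogonal to $\mathcal S$, and $\widetilde V_{env}\ge V_*$.

Under normality, each coordinate of $\psi_{env}$ is the score of a smooth curve of normal envelope models. Along that curve, $M$ locally keeps rank $u$ and $\mathcal C=0$. The coordinate therefore belongs to $\mathcal S$, which forces $\psi_{env}=\psi_*$.

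Finally, suppose that $(J,Z)$ is nonrandom. A normal residual matrix splits into $d$ independent contrasts with covariance $\Sigma_\varepsilon$ and an independent component with covariance $\Sigma_b+(ZZ^T)^{-1}\otimes\Sigma_\varepsilon$. Minimize the information quadratic form on (2) over $\dot\alpha$, $\dot\Sigma_b$ and the diagonal blocks of $\dot\Sigma_\varepsilon$. What remains is the right side of (17). Hence $V_{env}=V_w$. ∎

## Proof of Proposition 4

*Upper bound.* Take any $\epsilon_n\to0$ and $F_n\in\mathcal N_{\epsilon_n}$. Proposition 2 gives $\operatorname{rank}M(F_n)\le u$. Since $M(F_n)\to M(F)$, the rank eventually equals $u$. By Lemma 1, the upper limit of the truncated risk along $F_n$ is at most $v^TV_*v$. The same holds along subsequences. Choosing nearly worst models in a diagonal argument gives
$$
\lim_{\epsilon\downarrow0}\limsup_n\mathcal R_n(\hat\beta;\epsilon,L)\le v^TV_*v .
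$$

*Lower bound.* Lemma 2 does not say that $v^T\psi_*$ is the score of an actual submodel. We add a small amount of noise to turn its perturbations into actual scores.

**Lemma 3.** *Let $W$ be a square-integrable random vector with characteristic function $\varphi$. Let $\dot\varphi$ be Hermitian, with value and gradient zero at the origin. Suppose that either $\dot\varphi=a\varphi$ for a Hermitian $a\in\mathcal A$, or $\dot\varphi$ is smooth.*

*Then there are a centered vector $\xi$, independent of $W$ and with $E\|\xi\|^{2+\delta}$ arbitrarily small, and a real square-integrable function $s_W$ of $W+\xi$, such that*
$$
E\{s_We^{\mathrm it^T(W+\xi)}\}=\dot\varphi(t)\,Ee^{\mathrm it^T\xi}. \tag{18}
$$
*In particular, $Es_W=0$ and $E\{(W+\xi)s_W\}=0$.*

*Proof.* Fix an even integer $k>3+\delta$. Let $\kappa$ be a rescaled product of univariate densities proportional to
$$
\left\{\frac{\sin(x-1)}{x-1}\right\}^k+\left\{\frac{\sin(x+1)}{x+1}\right\}^k .
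$$
It is symmetric, and its Fourier transform $\hat\kappa$ has compact support. It lies between two positive multiples of $\prod_l(1+|x_l|)^{-k}$. By the choice of scale, $\zeta\sim\kappa$ has an arbitrarily small moment of order $2+\delta$.

If $\dot\varphi$ is smooth, choose a real Schwartz function $\chi$ whose Fourier transform equals $\dot\varphi$ on the support of $\hat\kappa$. Take $\xi=\zeta$ and
$$
s_W(x)=\frac{(\chi*\kappa)(x)}{E\kappa(x-W)} .
$$
The numerator is at most a multiple of $\kappa(x)$ in absolute value. The denominator is at least a positive multiple of $\kappa(x)$. Thus $s_W$ is bounded, and (18) holds.

In the other case, choose a real signed measure $\mathsf m$ with $\int\varpi\,d|\mathsf m|<\infty$ whose Fourier transform equals $a$ on the support of $\hat\kappa$. Let $\{x_l\}$ be a Poisson process, independent of $(W,\zeta)$, with intensity $\Pi=\epsilon'|\mathsf m|/\varpi$. Put
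$$
\xi=\zeta+\sum_lx_l-\int x\,d\Pi,\qquad s^\circ=\sum_l\frac{d\mathsf m}{d\Pi}(x_l).
$$
Since $\int\varpi^2d\Pi=\epsilon'\int\varpi\,d|\mathsf m|$, the Poisson part tends to zero in $L^{2+\delta}$ as $\epsilon'\to0$. Also $\int(d\mathsf m/d\Pi)^2d\Pi<\infty$, so $s^\circ\in L^2$. Conditioning on the number of points gives
$$
E(s^\circ e^{\mathrm it^T\xi})=\hat{\mathsf m}(t)\,Ee^{\mathrm it^T\xi}=a(t)\,Ee^{\mathrm it^T\xi}.
$$
The last equality holds because $Ee^{\mathrm it^T\xi}$ vanishes outside the support of $\hat\kappa$. Take $s_W=E(s^\circ\mid W+\xi)$.

In both cases, evaluating (18) and its gradient at zero proves the final assertion. ∎

Put $s=v^T\psi_*$ and $\sigma_*^2=Es^2=v^TV_*v$. We may assume $\sigma_*>0$. By (12), $v^T\operatorname{vec}\dot\beta=\sigma_*^2$.

Let $\dot g=ga$ and $\dot f=fc$, using the extensions in Lemma 2 under Condition 3(b). Identities (13) and (14), continued analytically in that case, give the global identities
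$$
\dot\phi_D(T)=\dot g(TZ^T)\prod_jf(t_j)+g(TZ^T)\sum_j\dot f(t_j)\prod_{l\ne j}f(t_l), \tag{19}
$$
$$
\dot f(t)=\dot f(Pt)f(Qt)+f(Pt)\dot f(Qt)-(Kt)^T\nabla f(t). \tag{20}
$$

*Construction of a submodel.* By Proposition 2, $\Gamma^T\varepsilon$ and $\Gamma_0^T\varepsilon$ are independent. Apply Lemma 3 to
$$
(b,\dot g),\qquad (\Gamma^T\varepsilon,\dot f(\Gamma\,\cdot)),\qquad (\Gamma_0^T\varepsilon,\dot f(\Gamma_0\,\cdot)),
$$
omitting any component of dimension zero. This gives noises $\xi^{(b)},\xi^{(1)},\xi^{(0)}$ and three corresponding functions $s_W$.

Tilt the law of each noisy variable by a density proportional to $1+\tanh(\tau s_W)$. By Lemma 3 and dominated convergence, each tilted mean is $o(\tau)$. Subtract these means, and call the resulting independent variables $b_\tau,\varepsilon^{(1)}_\tau,\varepsilon^{(0)}_\tau$.

Fix $\sigma>0$. Let $F_\tau$ be model (1) with random effect $b_\tau$ and
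$$
\alpha_\tau=\alpha+\tau\dot\alpha,\qquad \beta_\tau=e^{\tau K}\{\beta+\tau(\dot\beta-K\beta)\},
$$
$$
\varepsilon_\tau=e^{\tau K}(\Gamma\varepsilon_\tau^{(1)}+\Gamma_0\varepsilon_\tau^{(0)})+\sigma\nu,
$$
where $\nu\sim N(0,I_r)$ is independent of the other variables. The subspace $e^{\tau K}\mathcal E$ is admissible for $F_\tau$, and $\beta_\tau$ has derivative $\dot\beta$ at zero.

*Its score.* The tilted laws, before centering, are differentiable in quadratic mean. This follows from dominated convergence and $|(1+\tanh x)^{1/2}-1|\le|x|$. Given the design and these latent variables, $Y$ is normal with covariance $\sigma^2I$. Its mean is differentiable at zero, with difference quotients dominated in $L^2$. Hence the joint law is differentiable in quadratic mean.

This property passes to the law of any measurable function of the joint variables (Bickel et al., 1993, Appendix A.5). The observed model therefore has a score $s'$ at $\tau=0$.

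Realize an observation $O'=(D,Y')$ from $F_0$ by adding noise to $O$:
$$
Y'=Y+\xi^{(b)}Z+(\xi_j+\sigma\nu_j)_{j\le J},\qquad \xi_j=\Gamma\xi_j^{(1)}+\Gamma_0\xi_j^{(0)} .
$$
Let $\varphi_\xi$ be the characteristic function of $\xi_j$. By (18) and (20), the characteristic function of $\varepsilon_\tau$ has derivative
$$
e^{-\sigma^2\|t\|^2/2}\{\dot f(t)\varphi_\xi(t)-f(t)(Kt)^T\nabla\varphi_\xi(t)\}.
$$
For $b_\tau$, the derivative is $\dot g$ times the characteristic function of $\xi^{(b)}$. Gaussian integration by parts gives
$$
E\{\sigma^{-1}\nu_j^TK\xi_j\,e^{\mathrm it^T(\xi_j+\sigma\nu_j)}\}=-e^{-\sigma^2\|t\|^2/2}(Kt)^T\nabla\varphi_\xi(t).
$$

Combine these formulas with (19) and the definition of $\dot\phi_D$. They show that the conditional characteristic function of $Y-\theta\widetilde X$ under $F_\tau$ has derivative
$$
E\Big\{\Big(s(O)+\sigma^{-1}\sum_j\nu_j^TK\xi_j\Big)e^{\mathrm i\langle T,Y'-\theta\widetilde X\rangle}\ \Big|\ D\Big\}.
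$$
By Fourier uniqueness,
$$
s'=E\Big\{s(O)+\sigma^{-1}\sum_j\nu_j^TK\xi_j\ \Big|\ O'\Big\}.
$$
The information $I=Es'^2$ thus satisfies
$$
I^{1/2}\le\sigma_*+\sigma^{-1}\bar J^{1/2}\|K\|\,(E\|\xi_j\|^2)^{1/2}. \tag{21}
$$
It is positive, because $E\{s'(Y'-\theta\widetilde X)\mid D\}=\dot\theta\widetilde X$ is not almost surely zero.

*Conclusion.* Fix $\epsilon>0$. Choose $\sigma$ small, and then choose the noises of Lemma 3 much smaller. We can arrange that $F_0\in\mathcal N_{\epsilon/2}$ and, by (21), that $I^{1/2}\le\sigma_*+\epsilon$. The tilting densities are uniformly bounded near $\tau=0$ and tend to one. Hence $F_\tau\in\mathcal N_\epsilon$ for all small $|\tau|$.

We apply the Hájek–Le Cam theorem (van der Vaart, 1998, Theorem 8.11). Consider a one-parameter model that is differentiable in quadratic mean, with information $I>0$, and a target with derivative $D_0$. For any estimator, the lower limit of the maximal truncated quadratic risk over a neighborhood is at least $E\min(L,D_0^2\nu_0^2/I)$, where $\nu_0\sim N(0,1)$.

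Here $D_0=\sigma_*^2$. Therefore
$$
\liminf_n\mathcal R_n(\check\beta;\epsilon,L)\ \ge\ E\min\Big\{L,\ \frac{\sigma_*^4\,\nu_0^2}{(\sigma_*+\epsilon)^2}\Big\}.
$$
Letting $\epsilon\downarrow0$ and then $L\to\infty$ gives the lower bound $\sigma_*^2=v^TV_*v$. Applied to $\hat\beta$ and combined with the upper bound, it also gives the stated equality. ∎
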